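# ROBUST COUNTERPARTS WITHOUT STRICT FEASIBILITY FOR UNCERTAINTY SETS DEFINED BY OPERATOR CONVEX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averbakh and Zhao used Fenchel conjugates to write robust optimization problems as finite problems when the uncertainty set is given by convex inequalities satisfying Slater's condition. We show that strict feasibility is unnecessary for those inequalities that are operator convex. For inequalities built from perspectives of operator convex functions of one variable, it suffices that the uncertainty set be nonempty. This case includes the quantum relative entropy, the log-determinant, the Schatten norms, and the exponential and power cones. For an operator convex function of several matrices, it suffices that the set meet the open domain of the function. Arbitrary convex inequalities may be added, and Slater's condition is imposed on them alone. The reformulation is exact, has polynomial size, and is written directly from the data, using the conjugates of the same matrix functions at twice the matrix order. We also show that no finite reformulation by conjugates can dispense with Slater's condition for all convex functions.

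**Key words.** Robust optimization, data uncertainty, Slater's condition, operator convex functions, exact duality, quantum relative entropy

**AMS subject classifications.** 90C25, 90C34, 90C46, 90C22, 47A63.

## 1. Introduction

When the data of an optimization problem are known only to lie in an uncertainty set, robust optimization asks for a decision that is feasible for every element of that set [3]. The resulting *robust counterpart* has infinitely many constraints, and one would like to replace it by an equivalent finite problem.

Averbakh and Zhao [1, Theorem 3.3] did this for a large class of nominal problems and for uncertainty sets given by convex inequalities $g_j(u)\le\Delta_j$. Their reformulation involves the conjugates $g_j^*$. It assumes that the set is bounded and that Slater's condition holds. Ben-Tal, den Hertog and Vial [2] allowed concave dependence on the data, and Zhen, Kuhn and Wiesemann [22] allowed unbounded sets. To describe the robust feasible set exactly, the latter theory still uses a point at which every nonlinear inequality is strict. Such a point need not exist. For instance, the uncertain matrices may be forced to be singular, as happens in quantum information [12].

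For linear matrix inequalities (LMIs), Ramana [19] found an exact dual that needs no constraint qualification; see also [13, 20]. It encodes the facial reduction of Borwein and Wolkowicz [5] in a single problem. Related duals are known for symmetric and homogeneous cones [18], and Hu [11] recently gave one for second-order cone programs that uses only Lorentz cones. For more general cones the available duals are less explicit. Pataki's dual for nice cones [17] contains tangent-space constraints, and he asked for which other cones these can be expressed through the dual cone. The dual of Liu and Pataki [16] applies to every cone, but it is posed over a nonclosed cone defined through the duals of faces. Lin, Liu and Lourenço [15] carry facial reduction over to Fenchel duality. To our knowledge, no exact dual of Ramana's explicit kind has been published for the quantum relative entropy or for general operator convex inequalities.

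In this paper we construct one, and use it to strengthen the theorem of Averbakh and Zhao. Our main result, Theorem 3.4, drops boundedness and requires Slater's condition only of the inequalities that are not operator convex. Of an operator convex inequality it asks only for a feasible point in the open domain of the function. Theorem 4.3 removes this requirement as well for perspectives of functions of one variable, provided the uncertainty set is nonempty.

The layered form of the reformulation is Ramana's, and the outline of the proof follows facial reduction [5, 17, 20]. The new ingredient is Lemma 3.3. It shows that the conjugate at twice the matrix order contains *secants* of the function, and that these supply all the equations that ordinary multipliers miss. A second device, which keeps track of ranges, handles singular matrices.

Section 2 describes the problems and the uncertainty sets. Section 3 proves the general reformulation, and Section 4 treats perspectives. Special cases are discussed in Section 5. Section 6 shows that the remaining assumptions cannot simply be deleted, and Section 7 concludes.

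## 2. A class of problems with matrix uncertainty sets

As in [1], we consider the robust problem

$$
\min\{c^Tx:\ W^{(i)}(x)^TMV^{(i)}(x)\le b_i\ \ \forall M\in\mathcal U_i,\ i=1,\dots,m,\ \ F(x)\le0\},\tag{2.1}
$$

where $W^{(i)},V^{(i)},F$ are arbitrary mappings and $\mathcal U_i=\{M:\operatorname{vec}(M-\overline M^{(i)})\in K_i\}$. Here vec stacks the rows. Put

$$
\chi_i(x)=W^{(i)}(x)\otimes V^{(i)}(x),\qquad t_i(x)=b_i-W^{(i)}(x)^T\overline M^{(i)}V^{(i)}(x).
$$

With the index $i$ suppressed, each robust constraint reads

$$
\chi^Tu\le t\quad\text{for all }u\in K\subseteq\mathbb R^N.\tag{2.2}
$$

We allow $K$ to be unbounded. Auxiliary variables in its description can therefore be counted among the coordinates of $u$, with zeros appended to $\chi$.

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$. Transposes, products, direct sums and block matrices of tuples of matrices are formed componentwise. The inner product of two tuples is the sum of the trace inner products. For a cone $Q$, we write $Q^*$ for the cone of linear functionals that are nonnegative on $Q$.

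**DEFINITION 2.1.** An *operator sublinear function* of $d\ge0$ variables is a family of maps $P:D_n\to\mathbb S^n$, $n\ge1$, on nonempty open convex sets $D_n\subseteq(\mathbb S^n)^d$, with the following properties.

* (P1) If $X\in D_n$ and $G$ is invertible, then $G^TXG\in D_n$ and $P(G^TXG)=G^TP(X)G$.
* (P2) $X\oplus X'\in D_{n+k}$ if and only if $X\in D_n$ and $X'\in D_k$. In that case $P(X\oplus X')=P(X)\oplus P(X')$.
* (P3) $P(X+X')\preceq P(X)+P(X')$ for $X,X'\in D_n$.

Such a function is homogeneous of degree one and convex in the semidefinite order, hence continuous. Its closed epigraph is the convex cone

$$
Q_n=\operatorname{cl}\{(X,T):X\in D_n,\ P(X)\preceq T\}.
$$

For $X\in D_n$, continuity shows that $(X,T)\in Q_n$ if and only if $P(X)\preceq T$. The dual cone is

$$
Q_n^*=\{(-\beta,Y):\ Y\succeq0,\ \ \langle\beta,X\rangle\le\langle Y,P(X)\rangle\ \ \forall X\in D_n\}.\tag{2.3}
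$$

The last condition says that the conjugate of $\langle Y,P(\cdot)\rangle$ vanishes at $\beta$. Equivalently, $\beta$ is a subgradient at the origin of the closure of this function. So $Q_n^*$ is the same kind of object as in the homogeneous reformulations of [1, Section 5].

The following examples indicate the scope of the definition.

*Linear matrix inequalities.* For $d=0$ and $P=0$, the cone $Q_n$ is the semidefinite cone. Linear inequalities, and hence equations, are included.

*Perspectives.* Let $f$ be operator convex on $(0,\infty)$. For $A,B\succ0$ put

$$
P_f(A,B)=A^{1/2}f(A^{-1/2}BA^{-1/2})A^{1/2}=Af(A^{-1}B).\tag{2.4}
$$

Properties (P1) and (P2) follow from the second expression. Property (P3) is the joint convexity proved in [7], following [8].

*Operator convex functions of several variables.* Let $\Phi:\Omega_n\to\mathbb S^n$ be convex in the semidefinite order on nonempty open convex sets of tuples. Suppose it satisfies (P2), and satisfies (P1) for orthogonal $G$. Then

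$$
P(A,X)=A^{1/2}\Phi(Z)A^{1/2},\qquad A\succ0,\quad Z=A^{-1/2}XA^{-1/2}\in\Omega_n,
$$

is operator sublinear, and $\Phi=P(I,\cdot)$. We recall the standard argument. Property (P1) follows from the polar decomposition of $A^{1/2}G$. Averaging a block tuple with its conjugate by $I\oplus(-I)$ shows that $J^TZJ$ lies in the domain and that $\Phi(J^TZJ)\preceq J^T\Phi(Z)J$ whenever $J^TJ=I$. Apply this to $Z\oplus Z'$ with $J^T=(A+A')^{-1/2}[A^{1/2},A'^{1/2}]$. This gives (P3) and the convexity of the domain.

Suppose now that $d\ge1$ and that $D_n$ consists of all tuples of positive definite matrices. In this case we also use the smaller cone

$$
\widehat Q_n=\{(X,T)\in Q_n:\ \operatorname{range}X_1=\dots=\operatorname{range}X_d\supseteq\operatorname{range}T\}.
$$

It will serve in Section 4 to handle singular matrices.

Our uncertainty sets have the form

$$
K=\left\{u\in\mathbb R^N:\ \begin{array}{ll} g_j(u)\le\Delta_j,& j\in I_1,\\ \xi_j(u)\in Q_{j,n_j},& j\in I_2,\\ \xi_j(u)\in\widehat Q_{j,n_j},& j\in I_3\end{array}\right\}.\tag{2.5}
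$$

The index sets are finite and disjoint, and the $g_j$ are closed proper convex functions. The maps $\xi_j(u)=(X_j(u),T_j(u))$ are affine. The cones with index $j$ belong to an operator sublinear function $P_j$ of $d_j$ variables with domains $D_{j,n}$.

**ASSUMPTION 2.1.** *The set $K$ is nonempty. Moreover:*

*(a) for each $j\in I_1$, some $u\in K\cap\operatorname{ri}(\operatorname{dom}g_j)$ satisfies $g_j(u)<\Delta_j$;*

*(b) for each $j\in I_2$, some $u\in K$ satisfies $X_j(u)\in D_{j,n_j}$.*

Part (b) allows $P_j(X_j(u))=T_j(u)$ throughout $K$. It is automatic for LMIs, and it holds whenever the nominal point is feasible and lies in the open domain. Nothing is assumed for $j\in I_3$.

## 3. Robust counterparts as finite problems without strict feasibility

We use the following separation theorem [21, Theorem 11.2].

(S) *If a nonempty affine set is disjoint from a nonempty relatively open convex set, then some hyperplane contains the affine set and has the convex set in one of its open half-spaces.*

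In the next three lemmas $P$ is a fixed operator sublinear function. The first says that its cones are matrix convex in the sense of [9].

**LEMMA 3.1.** *Let $G\in\mathbb R^{k\times n}$. Then $G^TQ_kG\subseteq Q_n$ and $GQ_n^*G^T\subseteq Q_k^*$.*

*Proof.* For square $G$, the first inclusion follows from (P1) and closedness. By (P2), $\xi\in Q_k$ implies $\xi\oplus0\in Q_{k+n}$.

Conversely, suppose $\xi\oplus0\in Q_{n+k}$. Add $\varepsilon(\xi_1\oplus\xi_2)$, where $\xi_1,\xi_2$ are points of the graph of $P$ of orders $n,k$. The $X$-part of the sum lies in $D_{n+k}$, so (P2) gives $\xi+\varepsilon\xi_1\in Q_n$. Hence $\xi\in Q_n$.

The first inclusion for general $G$ now follows by padding $G$ with zeros to order $n+k$. The second is its dual. □

For $y\in Q_n^*$ define

$$
\mathcal W(y)=\left\{w+w^T:\ \begin{pmatrix}y&w\\ w^T&\tilde y\end{pmatrix}\in Q_{2n}^*\ \text{ for some }\tilde y\right\},\tag{3.1}
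$$

where $w$ is a $(d+1)$-tuple of arbitrary $n\times n$ matrices. For the semidefinite cone this is Ramana's construction [19, 20].

**LEMMA 3.2.** *(i) $\mathcal W(y)$ is a linear subspace containing $y$, and $\mathcal W(y)\subseteq\mathcal W(y+p)$ for $p\in Q_n^*$.*

*(ii) Let $y,w,\tilde y$ be as in (3.1), and let $\xi\in Q_n$. If $\langle y,\xi\rangle=0$ or $\langle\tilde y,\xi\rangle=0$, then $\langle w+w^T,\xi\rangle=0$.*

*Proof.* (i) The set is convex. Congruence by $I\oplus aI$ shows that it is closed under multiplication by every real $a$. Taking $G^T=[I,\frac12I]$ in $GyG^T$ shows that it contains $y$. The inclusion follows by adding $p\oplus0$ to the block tuple.

(ii) Pair the block tuple with $[aI,bI]^T\xi\,[aI,bI]\in Q_{2n}$. This gives

$$
a^2\langle y,\xi\rangle+ab\langle w+w^T,\xi\rangle+b^2\langle\tilde y,\xi\rangle\ge0\qquad\text{for all }a,b\in\mathbb R,
$$

and the assertion follows. □

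The next lemma is the main step. It converts the linear equations given by $\mathcal W(y)$ into an equation involving $P$. It is suggested by the classical fact that divided differences appear off the diagonal in derivatives of matrix functions [4, Chapter V]. Note that the point $(X,T)$ is not assumed to lie in the epigraph.

**LEMMA 3.3.** *Let $y=(-\beta,Y)\in Q_n^*$. Let $J\in\mathbb R^{n\times\rho}$ satisfy $J^TJ=I$, and let $X\in D_\rho$ and $T\in\mathbb S^\rho$. If $J(X,T)J^T$ is orthogonal to $\mathcal W(y)$, then*

$$
YJ\,(T-P(X))=0.
$$

*Proof.* Put $S=T-P(X)$, $Y'=SJ^TYJS$, and

$$
\widehat Y=[I,JS]^T\,Y\,[I,JS]=\begin{pmatrix}Y&YJS\\ SJ^TY&Y'\end{pmatrix}\succeq0.
$$

Let $\beta'$ be a subgradient at $X$ of the convex function $\langle Y',P(\cdot)\rangle$ on $D_\rho$. By homogeneity, $\langle\beta',Z\rangle\le\langle Y',P(Z)\rangle$ on $D_\rho$, with equality at $X$. Thus $y'=(-\beta',Y')$ vanishes at $(X,P(X))$.

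Consider the open convex set and the linear subspace

$$
\{(Z,s):Z\in D_{n+\rho},\ s>\langle\widehat Y,P(Z)\rangle\},\qquad
\{(Z_1\oplus Z_2,\ \langle\beta,Z_1\rangle+\langle\beta',Z_2\rangle)\}.
$$

They are disjoint by (P2) and (2.3). By (S), some linear function $\kappa s-\langle\widehat\beta,Z\rangle$ is positive on the first and zero on the second. Since $D_{n+\rho}$ contains a block diagonal tuple, $\kappa>0$, and we normalize $\kappa=1$. Then $\widehat\beta$ has diagonal blocks $\beta,\beta'$, and $\langle\widehat\beta,Z\rangle\le\langle\widehat Y,P(Z)\rangle$ on $D_{n+\rho}$. Consequently

$$
(-\widehat\beta,\widehat Y)=\begin{pmatrix}y&w\\ w^T&y'\end{pmatrix}\in Q_{n+\rho}^*,
$$

where the last component of $w$ is $YJS$.

Apply Lemma 3.1 with $G=I\oplus J$. We obtain an element of $Q_{2n}^*$ with diagonal blocks $y$ and $Jy'J^T$ and with upper right block $wJ^T$. Hence $\zeta=wJ^T+Jw^T\in\mathcal W(y)$.

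The point $\xi_0=J(X,P(X))J^T$ belongs to $Q_n$, and $Jy'J^T$ vanishes there. So $\langle\zeta,\xi_0\rangle=0$ by Lemma 3.2(ii). By hypothesis, $\zeta$ also vanishes at $J(X,T)J^T$. Subtracting gives

$$
0=\langle\zeta,(0,JSJ^T)\rangle=2\operatorname{tr}(SJ^TYJS).
$$

Since $Y\succeq0$, this implies $YJS=0$. □

We now write down the reformulation. Put

$$
\nu=\sum_{j\in I_2}n_j+2\sum_{j\in I_3}n_j,\qquad r=\min\{N,\nu\}.
$$

For $j\in I_1$ let $\xi_j(u)=(1,u,\Delta_j)$. For $\lambda\ge0$ let

$$
(\lambda g_j)^*(v)=\sup\{v^Tu-\lambda g_j(u):u\in\operatorname{dom}g_j\},
$$

which equals $\lambda g_j^*(v/\lambda)$ when $\lambda>0$.

The system has *levels* $k=1,\dots,r+1$, and all quantities with superscript $0$ are zero. For $j\in I_1$ we impose

$$
z_j^k=(a_j^k,-v_j^k,\lambda_j^k),\qquad\lambda_j^k\ge0,\qquad(\lambda_j^kg_j)^*(v_j^k)\le a_j^k.\tag{3.2}
$$

For $j\in I_2\cup I_3$ we impose

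$$
y_j^k\in Q_{j,n_j}^*,\qquad\begin{pmatrix}y_j^{k-1}&w_j^k\\ (w_j^k)^T&\tilde y_j^k\end{pmatrix}\in Q_{j,2n_j}^*,\tag{3.3}
$$

$$
z_j^k=y_j^k+(U_j^k,0)+w_j^k+(w_j^k)^T+h_j^k+(h_j^k)^T.\tag{3.4}
$$

For $j\in I_2$, the tuples $U_j^k$ and $h_j^k$ are zero. For $j\in I_3$, they satisfy

$$
U_{j,1}^k,\dots,U_{j,d_j}^k\succeq0,\qquad\begin{pmatrix}\sum_aU_{j,a}^{k-1}&h_{j,l}^k\\ (h_{j,l}^k)^T&\tilde h_{j,l}^k\end{pmatrix}\succeq0,\quad l=1,\dots,d_j+1.\tag{3.5}
$$

Finally, with one more variable $\gamma\ge0$, we require the following identities between affine functions of $u$:

$$
\sum_j\langle z_j^k,\xi_j(u)\rangle\equiv\begin{cases}0,&k\le r,\\ t-\chi^Tu-\gamma,&k=r+1.\end{cases}\tag{3.6}
$$

Each identity amounts to $N+1$ linear equations. The system defines a closed convex cone in $(\chi,t)$ and the new variables. Each level has $O\big(|I_1|N+\sum_j(d_j+1)n_j^2\big)$ variables. No face or feasible point of $K$ has to be computed in order to write it.

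**THEOREM 3.4.** *Let $K$ be given by (2.5) and satisfy Assumption 2.1. Then (2.2) holds if and only if (3.2)–(3.6) has a solution. Consequently, if every $K_i$ is of this kind, the robust problem (2.1) has the same feasible decisions $x$ as the finite problem*

$$
\begin{aligned}\min\ &c^Tx\\ \text{s.t. }&\text{(3.2)–(3.6) for }K_i\text{ with }(\chi,t)=(\chi_i(x),t_i(x)),\quad i=1,\dots,m,\\ &F(x)\le0.\end{aligned}
$$

*Proof.* A *state* is a family $\sigma=(y_j,U_j)_{j\in I_2\cup I_3}$ in which $y_j\in Q_{j,n_j}^*$ and $U_j$ is a tuple of positive semidefinite matrices, with $U_j=0$ for $j\in I_2$. Let $Y_j$ be the last component of $y_j$, and let $R_j=\ker\sum_aU_{j,a}$. Let $\mathcal V_j$ be the space of symmetric tuples whose compression to $R_j$ is zero. Its orthogonal complement consists of the tuples whose ranges lie in $R_j$. Define the affine set

$$
L(\sigma)=\{u:\ \xi_j(u)\perp\mathcal W(y_j)+\mathcal V_j\ \text{ for all }j\in I_2\cup I_3\}.
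$$

Note that

$$
y_j+(U_j,0)\in\mathcal W(y_j)+\mathcal V_j.\tag{3.7}
$$

Suppose that $\sigma$ is the state at level $k-1$. The block inequalities in (3.5) can be satisfied exactly when the components of $h_j^k$ have ranges in $R_j^\perp$. The tuples $h_j^k+(h_j^k)^T$ then fill out $\mathcal V_j$. Indeed, if $\Pi$ is the orthogonal projector onto $R_j$ and $\Pi Z\Pi=0$, then $Z=h+h^T$ with $h=\frac12(I-\Pi)Z(I+\Pi)$.

An affine function that vanishes on a nonempty affine set is a linear combination of the defining equations of that set. We therefore have the following description of a level.

(∗) *Suppose $L(\sigma)\ne\emptyset$. A level with previous state $\sigma$, new state $\sigma'=(y_j',U_j')$ and right-hand side $\psi$ exists if and only if there are $z_j$, $j\in I_1$, as in (3.2) such that*

$$
\sum_{j\in I_1}\langle z_j,\xi_j(u)\rangle+\sum_{j\in I_2\cup I_3}\langle y_j'+(U_j',0),\xi_j(u)\rangle=\psi(u)\quad\text{for all }u\in L(\sigma).\tag{3.8}
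$$

*Sufficiency.* Let $\sigma^0,\dots,\sigma^{r+1}$ be the states of a solution, and let $u\in K$. We show by induction on $k\le r$ that $y_j^k$ and $(U_j^k,0)$ vanish at $\xi_j(u)$. This is trivial for $k=0$.

Suppose it holds for $k$. Then $\xi_j(u)\perp\mathcal W(y_j^k)$ by Lemma 3.2(ii). For $j\in I_3$ we have $U_{j,a}^kX_{j,a}(u)=0$ for every $a$. The matrices $X_{j,a}(u)$ have a common range, which contains that of $T_j(u)$. So all these ranges lie in $R_j$, and $u\in L(\sigma^k)$.

Thus (3.8) holds at $u$ for level $k+1$, and all its terms are nonnegative. If $k<r$, they all vanish, which completes the induction step. If $k=r$, we obtain $t-\chi^Tu\ge\gamma\ge0$.

The same argument shows that $K\subseteq L(\sigma)$ for every state reached from zero by levels with right-hand side zero. We call such states *reachable*.

*Necessity.* Suppose that $\varphi(u)=t-\chi^Tu$ is nonnegative on $K$. Define

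$$
\delta(\sigma)=\sum_{j\in I_2\cup I_3}\dim(R_j\cap\ker Y_j)+\sum_{j\in I_3}\dim R_j,
$$

so that $\delta(0)=\nu$. Let $\sigma$ be reachable. We show that either a final level can be appended to it, or one more level leads to a reachable state with smaller $\delta$.

*Step 1: Relatively open cones.* For $j\in I_1$ let

$$
O_j=\{\tau(1,u,s):\ \tau>0,\ (u,s)\in\operatorname{ri}(\operatorname{epi}g_j)\}.
$$

This convex cone is relatively open, and its dual cone is described by (3.2). Assumption 2.1(a) says that $\xi_j(u)\in O_j$ for some $u\in K$; see [21, Lemma 7.3].

For $j\in I_2\cup I_3$, let the columns of $J$ be an orthonormal basis of $R_j$, and let $\rho=\dim R_j$. Define

$$
O_j=\left\{(X,T):\ \begin{array}{l}J^TXJ\in D_{j,\rho},\\ v^T\big(J^TTJ-P_j(J^TXJ)\big)v>0\ \text{ for all }0\ne v\in\ker(Y_jJ)\end{array}\right\}.
$$

If $\rho=0$, let $O_j$ be the whole space. In either case $O_j$ is a nonempty open convex cone.

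If $\xi\in Q_{j,n_j}$ and $Z\in D_{j,\rho}$, Lemma 3.1 shows that $\xi+\varepsilon J(Z,P_j(Z)+I)J^T\in O_j$ for all $\varepsilon>0$. Hence

$$
Q_{j,n_j}\subseteq\operatorname{cl}O_j,\qquad O_j^*\subseteq Q_{j,n_j}^*.\tag{3.9}
$$

We claim that

$$
u\in L(\sigma)\ \text{ and }\ \xi_j(u)\in O_j\text{ for all }j\quad\Longrightarrow\quad u\in K.\tag{3.10}
$$

The constraints in $I_1$ clearly hold. Let $j\in I_2\cup I_3$. If $\rho=0$, then $\xi_j(u)=0$, and the constraint holds. Otherwise $\xi_j(u)\perp\mathcal V_j$ gives $\xi_j(u)=J(X,T)J^T$ with $X\in D_{j,\rho}$. By Lemma 3.3, the symmetric matrix $S=T-P_j(X)$ has range in $\ker(Y_jJ)$. By the definition of $O_j$, it is positive definite on that subspace. Thus $S\succeq0$, and $\xi_j(u)\in Q_{j,n_j}$ by Lemma 3.1. If $j\in I_3$, every component of $JXJ^T$ has range $R_j$, so $\xi_j(u)\in\widehat Q_{j,n_j}$. This proves (3.10).

*Step 2: Separation.* By (3.10), the affine set $\{((\xi_j(u))_j,\varphi(u)):u\in L(\sigma)\}$ is disjoint from $\prod_jO_j\times(-\infty,0)$. By (S), there are $p_j,\mu,\theta$ such that

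$$
\sum_j\langle p_j,\xi_j(u)\rangle-\mu\varphi(u)=\theta\quad\text{for all }u\in L(\sigma),\tag{3.11}
$$

$$
\sum_j\langle p_j,\eta_j\rangle-\mu s>\theta\quad\text{for all }\eta_j\in O_j,\ s<0.\tag{3.12}
$$

Scaling the arguments in (3.12) gives $p_j\in O_j^*$, $\mu\ge0$ and $\theta\le0$.

*Case 1: $\mu>0$.* Divide (3.11) by $\mu$. By (3.9) and (∗), we obtain a final level with $\gamma=-\theta/\mu\ge0$.

*Case 2: $\mu=0$.* Every term $\langle p_j,\xi_j(u)\rangle$ is nonnegative on $K$, and $\emptyset\ne K\subseteq L(\sigma)$. Hence $\theta=0$ and every term vanishes on $K$. For $j\in I_1$, the functional $p_j$ then vanishes at a point of the relatively open set $O_j$, and so on all of $O_j$. By (3.12), $p_j\ne0$ for some $j\in I_2\cup I_3$.

For each such $j$ write $p_j=(\beta,Y')$, where $Y'\succeq0$ by (3.9). The set $O_j$ is invariant under translation by $\mathcal V_j$. It is also invariant under translation by $(0,S')$ whenever $S'$ has zero compression to $R_j\cap\ker Y_j$. Therefore all components of $p_j$ have ranges in $R_j$, and the range of $Y'$ lies in $R_j\cap\ker Y_j$.

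If $Y'\ne0$, replace $y_j$ by $y_j+p_j$. This strictly decreases $\dim(R_j\cap\ker Y_j)$.

If $Y'=0$, then $J^T\beta J$ is a nonzero functional that is nonnegative on the open set $D_{j,\rho}$, hence positive there. For $j\in I_2$ we may take $J=I$, and this contradicts Assumption 2.1(b), because $\langle p_j,\xi_j(u)\rangle=0$ on $K$. So $j\in I_3$, and the components of $\beta$ are positive semidefinite. Replace $U_j$ by $U_j+\beta$. This strictly decreases $\dim R_j$.

Let $\sigma'$ be the resulting state. No term of $\delta$ has increased, so $\delta(\sigma')<\delta(\sigma)$. By (3.7), (3.11) and (∗), the state $\sigma'$ is reached from $\sigma$ by one level with right-hand side zero. By Lemma 3.2(i), $L(\sigma')\subseteq L(\sigma)$.

*Step 3: The number of levels.* Starting from the zero state, Case 1 occurs after at most $\nu$ occurrences of Case 2. By (∗), a level depends on the previous state only through its set $L$. Hence level $k$ can be deleted whenever $L(\sigma^k)=L(\sigma^{k-1})$. After these deletions, the sets $L(\sigma^k)$ form a strictly decreasing chain of nonempty affine subsets of $\mathbb R^N$. So at most $\min\{N,\nu\}=r$ levels precede the final one. Inserting zero levels at the beginning gives a solution of (3.2)–(3.6). □

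*Remark 3.1.* If $I_2=I_3=\emptyset$, then $r=0$ and the system becomes

$$
\chi=\sum_jv_j,\qquad\sum_j\big(\lambda_j\Delta_j+(\lambda_jg_j)^*(v_j)\big)\le t,\qquad\lambda_j\ge0.
$$

For finite-valued $g_j$ this is formulation (3.7) of [1]. For extended-valued $g_j$, the relative interiors in Assumption 2.1(a) are the usual requirement for splitting the conjugate of a sum [21, Theorem 16.4]. If all constraints are LMIs, the system is a version of Ramana's dual.

*Remark 3.2.* The coefficients of the maps $\xi_j$ occur only in the equations (3.6). They may therefore depend on the decision $x$, provided Assumption 2.1 holds for every $x$ with $F(x)\le0$. Facial reduction generally cannot be carried out in advance in this situation, because the relevant faces may vary with $x$.

## 4. Explicit reformulation for operator perspectives

We now remove Assumption 2.1(b) for the perspectives (2.4). In this section $f$ is operator convex on $(0,\infty)$, and $Q_n,\widehat Q_n$ are the cones of $P_f$. We first make the cones in (3.3) explicit.

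**LEMMA 4.1.** *For every $n$,*

$$
Q_n^*=\{(\alpha,\beta,Y)\in(\mathbb S^n)^3:\ Y\succeq0,\ \ \alpha+s\beta+f(s)Y\succeq0\ \text{ for all }s>0\}.\tag{4.1}
$$

*Proof.* By Lemma 3.1, the triples $(vv^T,s\,vv^T,f(s)vv^T)$ and $(0,0,vv^T)$ belong to $Q_n$. Diagonalizing $A,B\succ0$ by one congruence shows that every $(A,B,T)$ with $P_f(A,B)\preceq T$ is a sum of such triples. A functional is nonnegative on all of them exactly when it satisfies the conditions in (4.1). □

Thus (3.3) asks for membership in a fixed cone that depends only on $f$ and the order. Self-concordant barriers for the cones $Q_n$ are given in [10], and their Legendre transforms are barriers for $Q_n^*$.

Many applications bound only a compression of $P_f$. For $E\in\mathbb R^{n\times q}$ define the closed convex cone

$$
C(f,E)=\operatorname{cl}\{(A,B,T):\ A,B\succ0,\ E^TP_f(A,B)E\preceq T\}.
$$

The closure matters, because the compression can stay finite at singular pairs where $P_f$ itself blows up. By convexity of $f$, the limits

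$$
f_0=\lim_{s\downarrow0}f(s),\qquad f_\infty=\lim_{s\to\infty}f(s)/s
$$

exist in $(-\infty,+\infty]$.

**LEMMA 4.2.** *A triple $(A,B,T)$ belongs to $C(f,E)$ if and only if there are $A_0,B_0\succeq0$ and $T'\in\mathbb S^n$ such that*

$$
(A-A_0,\ B-B_0,\ T')\in\widehat Q_n,\qquad E^T(T'+f_0A_0+f_\infty B_0)E\preceq T.\tag{4.2}
$$

*If $f_0=+\infty$, the term $f_0A_0$ is omitted and $\operatorname{tr}(E^TA_0E)\le0$ is imposed instead. The same convention applies to $f_\infty$ and $B_0$.*

*Proof.* Let $(A,B,T)\in C(f,E)$. Two positive semidefinite matrices can be diagonalized by one congruence. So there is a basis $v_1,\dots,v_n$ with

$$
A=\sum_la_lv_lv_l^T,\qquad B=\sum_lb_lv_lv_l^T,\qquad a_l,b_l\ge0.
$$

Put $H=\sum_lv_lv_l^T$, and add $\varepsilon(H,H,f(1)E^THE)\in C(f,E)$ to $(A,B,T)$. The first two components of the sum are positive definite, so

$$
T+\varepsilon f(1)E^THE\succeq\sum_l\pi_l(\varepsilon)\,E^Tv_lv_l^TE,\qquad\pi_l(\varepsilon)=(a_l+\varepsilon)f\Big(\frac{b_l+\varepsilon}{a_l+\varepsilon}\Big).
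$$

As $\varepsilon\downarrow0$,

$$
\pi_l(\varepsilon)\to\begin{cases}a_lf(b_l/a_l),&a_l>0,\ b_l>0,\\ a_lf_0,&a_l>0,\ b_l=0,\\ b_lf_\infty,&a_l=0,\ b_l>0,\\ 0,&a_l=b_l=0.\end{cases}
$$

No limit is $-\infty$. Hence $E^Tv_l=0$ whenever the limit is $+\infty$. Now (4.2) holds with

$$
A_0=\sum_{b_l=0}a_lv_lv_l^T,\qquad B_0=\sum_{a_l=0}b_lv_lv_l^T,\qquad T'=\sum_{a_lb_l>0}a_lf(b_l/a_l)v_lv_l^T.
$$

Conversely, the convex cone $C(f,E)$ contains $(0,0,S)$ for $S\succeq0$. It also contains $(A',B',E^TT'E)$ for every $(A',B',T')\in Q_n$. Finally, it contains the limit of

$$
\big(A_0+\varepsilon I,\ \varepsilon I,\ E^TP_f(A_0+\varepsilon I,\varepsilon I)E\big).
$$

If $f_0$ is finite, this limit is $(A_0,0,f_0E^TA_0E)$. If $f_0=+\infty$, our convention gives $A_0E=0$. The third component is then $\varepsilon f(1)E^TE$, and the limit is $(A_0,0,0)$. The matrix $B_0$ is treated in the same way. Adding these elements shows that (4.2) implies $(A,B,T)\in C(f,E)$. □

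**THEOREM 4.3.** *Let $K$ be a nonempty set defined by LMIs of total order $n_0$ and by finitely many constraints*

$$
(A_j(u),B_j(u),T_j(u))\in C(f_j,E_j),\qquad E_j\in\mathbb R^{n_j\times q_j},\tag{4.3}
$$

*where $A_j,B_j,T_j$ are affine and each $f_j$ is operator convex on $(0,\infty)$. Replace each constraint (4.3) by (4.2). Then, with no further assumption, (2.2) is equivalent to the system (3.2)–(3.6) for the resulting description. This system consists of linear equations, LMIs, and memberships in the cones (4.1) of orders $n_j$ and $2n_j$. It has $r+1$ levels, where*

$$
r\le n_0+\sum_j(4n_j+q_j+2).
$$

*The equivalence remains true if the description of $K$ also contains inequalities $g_j(u)\le\Delta_j$ that satisfy Assumption 2.1(a); these contribute the constraints (3.2).*

*Proof.* By Lemma 4.2, $K$ is the projection of a nonempty set of the form (2.5). Each constraint (4.3) contributes one constraint of order $n_j$ to $I_3$, and LMIs of total order at most $2n_j+q_j+2$ to $I_2$. Since $I_2$ contains only LMIs, Assumption 2.1(b) holds. Apply Theorem 3.4, with zeros appended to $\chi$. □

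Theorem 4.3 is also a duality theorem. For such a set $K$, the value $\sup\{\chi^Tu:u\in K\}$ equals the infimum of $t$ subject to (3.2)–(3.6), and the infimum is attained whenever it is finite.

## 5. Special cases

### 5.1. Entropy constraints

The quantum relative entropy is $D(A\|B)=\operatorname{tr}A(\log A-\log B)$. It is extended to singular $A,B\succeq0$ as the limit of $D(A+\varepsilon I\|B+\varepsilon I)$. Let $e=\operatorname{vec}I$. Effros [8] observed that, for positive definite matrices,

$$
D(A\|B)=e^TP_{-\log}(A\otimes I,\ I\otimes B)\,e.
$$

The closure of a convex function is obtained by taking limits from an interior point [21, Theorem 7.5]. Therefore

$$
D(A\|B)\le\tau\iff(A\otimes I,\ I\otimes B,\ \tau)\in C(-\log,e),
$$

including when $A$ or $B$ is singular. Complex Hermitian matrices are handled through their real representations. Similarly,

$$
-\log\det B=\operatorname{tr}P_{-\log}(I,B),\qquad\operatorname{tr}B\log B=\operatorname{tr}P_{-\log}(B,I).
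$$

For $n=1$, the functions $-\log s$ and $-s^\theta$, $0<\theta<1$, give the exponential and power cones, together with linear inequalities. Theorem 4.3 thus has the following consequence.

**COROLLARY 5.1.** *Let each $K_i$ be a nonempty set defined, possibly with auxiliary variables, by LMIs, exponential and power cone constraints, and upper bounds on $D(A\|B)$, $-\log\det B$ or $\operatorname{tr}B\log B$, with all arguments and bounds affine. Then (2.1) has an exact reformulation of polynomial size over LMIs and the cones (4.1), with no constraint qualification.*

A scalar example shows how the secants act. Let

$$
K=\{u\in\mathbb R^2:\ -\log(1+u_1)\le u_2\le-u_1\}=\{0\}.
$$

Every inequality $\chi^Tu\le0$ is valid on $K$. The formulation in Remark 3.1 certifies it only when $\chi$ is a multiple of $(1,1)$.

In our system, take $\xi(u)=(1,1+u_1,u_2)$ and $f=-\log$. The first level uses the tangent $y=(-1,1,1)$ to $f$ at $s=1$. Its value $\langle y,\xi(u)\rangle=u_1+u_2$ cancels against the linear constraint. The proof of Lemma 3.3, with $X=(1,2)$ and $S=1$, shows that $\mathcal W(y)$ also contains the secant through $s=1$ and $s=2$. Its value at $\xi(u)$ is $u_1\log2+u_2$. These two functions span all linear functions of $u$, so the second level certifies every $\chi$.

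### 5.2. Homogeneous constraints

Theorem 5.3 of [1] states the one-level formulation for all convex functions that are homogeneous of degree one, without Slater's condition. That statement needs a qualification when some $\Delta_j$ is zero. Take

$$
K=\{u:\ \|u\|_2-u_1\le0,\ \ \|u\|_2\le1\},
$$

which is the segment from $0$ to $e_1$. The inequality $u_2\le0$ is valid on $K$. A one-level certificate would need $\lambda_2=0$ and $e_2=\lambda_1(v-e_1)$ with $\|v\|_2\le1$, which is impossible. Both constraints are LMIs, so additional levels repair this example.

Theorems 3.4 and 4.3 give the same repair for much larger classes of homogeneous functions. For instance, let $M$ be square and let $p\ge1$ be real. The Schatten norm inequality $\|M\|_p\le\tau$ holds if and only if there are $X_1,X_2,Z_1,Z_2$ with

$$
\begin{pmatrix}X_1&M\\ M^T&X_2\end{pmatrix}\succeq0,\qquad(\tau I,Z_a,-X_a)\in C(-s^{1/p},I),\qquad\operatorname{tr}Z_a\le\tau,\quad a=1,2.
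$$

Indeed, for $X_a\succeq0$ the last two conditions can be met exactly when $\|X_a\|_p\le\tau$. The block inequality gives $\|M\|_p^2\le\|X_1\|_p\|X_2\|_p$, and it holds for $X_1=(MM^T)^{1/2}$, $X_2=(M^TM)^{1/2}$. Hence Theorem 4.3 covers asymmetric uncertainty sets defined by inequalities $\|M_j(u)\|_{p_j}+a_j^Tu\le\Delta_j$, with $M_j$ linear and any $\Delta_j\ge0$.

An example with more than two matrix arguments is the negative of the Karcher mean, which is operator sublinear by the results of [14]. Theorem 3.4 applies to it as soon as its arguments are positive definite at one point of $K$.

## 6. The remaining assumptions

We first show that Assumption 2.1(a) cannot be removed by any other finite formulation that accesses $g_j$ only through $g_j^*$. This holds even for one fixed uncertainty set, and even if the formulation may be nonconvex.

**PROPOSITION 6.1.** *There is a convex function $g:\mathbb R^2\to\mathbb R$ for which $K=\{u:g(u)\le0\}$ is compact, contains the origin, and has the following property. The set of pairs $(\chi,t)$ satisfying (2.2) is not the projection of any set defined by finitely many equations and inequalities composed from $g^*$, real-analytic functions and semialgebraic functions. This remains true if disjunctions and integer variables are allowed.*

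*Proof.* Let $q_1,q_2,\dots$ enumerate the rationals in $(0,1)$, and put

$$
h(v)=\sum_{l\ge1}2^{-l}\sqrt{(v_1-q_lv_2)^2+\|v\|_2^4}.
$$

This function is convex and finite, with $h(0)=0$ and $h(v)\ge\|v\|_2^2$. It is analytic away from the origin, since near each $v\ne0$ the series converges uniformly on a complex neighborhood.

Let $g=h^*$. Then $g$ is finite, $g^*=h$, and $K=\partial h(0)$ is compact and contains $0$. The support function of $K$ is the directional derivative of $h$ at $0$. At $(\theta,1)$ its value is

$$
\phi(\theta)=\sum_l2^{-l}|\theta-q_l|,
$$

which is nondifferentiable at every $q_l$.

We use two standard facts about globally subanalytic sets [6]. They include the semialgebraic sets and the graphs of analytic functions on compact boxes, and they are closed under first-order definitions. Also, a function of one variable with such a graph is $C^1$ outside finitely many points of its domain.

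Countable unions of these sets are closed under unions, finite intersections, products and projections. They include $\mathbb Z$, the graph of $h$, and the graphs of analytic functions on open sets. So a formulation of the stated kind would express the set of valid pairs as a countable union of globally subanalytic sets $S_k$.

Put $\phi_k(\theta)=\inf\{t:(\theta,1,t)\in S_k\}$ where this fiber is nonempty. Then $\phi_k\ge\phi$, and for each $\theta$ equality holds for some $k$. Apart from countably many points, $(0,1)$ is therefore covered by the closed sets $\{\theta\in I:\phi_k(\theta)=\phi(\theta)\}$, where $I$ is a compact interval with rational endpoints on which $\phi_k$ is $C^1$. By Baire's theorem, one of these sets contains an interval. Then $\phi$ is differentiable on an open subinterval of $(0,1)$, a contradiction. □

Next, Assumption 2.1(b) cannot be deleted from Theorem 3.4, however many levels are used.

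*Example 6.1.* Let $P=0$ on

$$
D_n=\{(X_1,X_2,X_3):\ X_1+X_2\cos\theta+X_3\sin\theta\succ0\ \text{ for all }\theta\}.
$$

This function is operator sublinear. Consider

$$
K=\{u\in\mathbb R^2:\ (1,u_1,u_2,0)\in Q_1,\ u_1\ge1\}=\{(1,0)\}
$$

and the valid inequality $u_2\le0$. This inequality is tight on $K$. So in any certificate, the multipliers $y^k\in Q_1^*$ of all levels vanish at $(1,1,0,0)$. Their first three components are therefore multiples of $(1,-1,0)$.

The first three components of an element of $Q_2^*$ form a finite sum of terms $(1,\cos\theta,\sin\theta)\otimes vv^T$ with $v\in\mathbb R^2$. In (3.3), every term with $v_1\ne0$ must have $\cos\theta=-1$. Hence the first three components of $w^k$ are also multiples of $(1,-1,0)$. The variable $u_2$ then does not occur on the left of (3.6), and no certificate exists.

## 7. Conclusion

We have extended the conjugate reformulation of Averbakh and Zhao to nonempty uncertainty sets whose operator convex inequalities have no strictly feasible point. For perspectives of functions of one variable, including the quantum relative entropy, no further condition is needed. For functions of several matrices, one feasible point in the open domain is enough. Slater's condition is retained for the remaining convex inequalities, and Proposition 6.1 shows that conjugates alone cannot remove it in general. Our results concern exactness and size. Like Ramana's dual, the reformulation need not itself be strictly feasible, and we make no claim about its numerical conditioning.
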